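# A Counting Proof of Sample Optimality for Top-$m$ Greedy Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explore-first top-$m$ greedy (EFG-$m$) algorithm screens $k$ alternatives by repeatedly evaluating the $m$ with the largest sample means. Li, Fan, and Hong proved that a budget linear in $k$ keeps its probability of good screening above an explicit positive constant. We give a short, self-contained proof with the same budget condition and the same constant. The $(m+1)$st largest sample mean never increases, so every rejected alternative finishes at a record low of its own running average. One count of the observations then shows that all selected alternatives are good and heavily sampled. The count also yields the ranking and consistency theorems of the same authors.

> "Simplify, simplify."
> — Thoreau, *Walden*

## 1. Introduction

A firm that must shortlist ten product designs out of thousands can afford only a few evaluations per design. When the evaluations are noisy, as they are when a large language model supplies them, the quality of the shortlist depends on how they are allocated. An allocation algorithm is called sample optimal if a constant average number of evaluations per alternative keeps its success probability away from zero as the pool grows.

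Li et al. (2024) proposed the EFG-$m$ algorithm for this task. After evaluating every alternative $n_0$ times, it spends the rest of its budget in rounds, each of which evaluates the current top $m$. Their main result (Theorem 1 there) is that EFG-$m$ is sample optimal, with an explicit lower bound on its limiting success probability.

The number of observations spent on inferior alternatives is easy to bound. The difficulty is that the output depends on the final state alone, and an inferior alternative could enter the top $m$ at the last moment. Li et al. (2024) exclude this by identifying a random subset on which the algorithm eventually settles and bounding the time it takes to get there. This leads us to ask: *can the final state be analyzed directly, without determining where or when the algorithm settles?*

### 1.1. Our Contributions

We show that it can. Suppose that there are $T$ rounds, and hence $mT$ greedy observations. On the event in the theorem's lower bound, and with high probability, the inferior alternatives receive at most $(1-\varepsilon)T$ of them for some $\varepsilon>0$. A three-line lemma shows that a rejected alternative must finish at a record low, so the rejected good alternatives receive only $O(1)$. The selected good alternatives therefore receive at least $(m-1+\varepsilon)T-O(1)$. No alternative receives more than $T$. Hence there are $m$ selected good alternatives, and each receives at least $\varepsilon T-O(1)$ observations.

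The first conclusion gives Theorem 1 of Li et al. (2024), and the second gives their Theorem 3 on ranking. The following parts of their analysis are no longer needed:

- the partition of the good alternatives by their all-time minima, and the argument that one part eventually dominates;
- the three families of timelines for screening, and the fourth for ranking;
- the dependent crossing times of a random boundary, and the conditioning used to control them;
- the second limiting argument for ranking, and all use of Brownian motion.

We keep three of their ingredients. These are the law of large numbers for crossing times, whose mean appears in the theorem itself; the fact that a running average attains its minimum; and the remark that accuracy $\delta/2$ suffices for ranking. We prove what we need of each and import only textbook probability (see, e.g., Durrett 2019).

### 1.2. Literature Review

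Bayati et al. (2020) analyze greedy bandit algorithms through the event that a running average never falls below a given level. Li et al. (2025a) developed the boundary-crossing analysis of greedy selection for $m=1$, and Li et al. (2024) extended it to $m>1$. We know of no other proof for $m>1$. The method has since been applied to robust selection (Li et al. 2025c) and to UCB algorithms (Li et al. 2025b). The latter work simplifies the analysis of the final state by returning the most-sampled alternative. We leave EFG-$m$ and its output rule unchanged.

Monotone levels also have a history in the study of index rules, the best-known being the prevailing charge of Weber (1992). For two arms, Hedden and Raghavan (2026) use the fact that greedy sampling leaves the lower sample mean untouched. This is the case $k=2$, $m=1$ of the observation behind our Lemma 1. Zhou et al. (2026) rule out perpetual switching by following the score at which a greedy policy changes arms. Our contribution is to apply such monotonicity to the $(m+1)$st order statistic and combine it with a count of the final sample sizes.

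Section 2 fixes the model, and Section 3 contains the counting argument. Section 4 derives the theorems, and Section 5 concludes. The e-companion proves one routine Gaussian lemma and discusses parameters that vary with $k$.

## 2. Problem Statement

### 2.1. Good Screening and Ranking

Fix an integer $m\ge1$ and a tolerance $\delta>0$. There are $k>m$ alternatives with means $\mu_1\ge\dots\ge\mu_k$. Those in $\mathcal G=\{i:\mu_i\ge\mu_m-\delta\}$ are *good*, and the others are *inferior*. Means and variances may depend on $k$. We work under the assumptions of Li et al. (2024).

**Assumption 1.** All observations are independent. Those of alternative $i$ are $\mathrm{Normal}(\mu_i,\sigma_i^2)$, where $0<\sigma_i\le\bar\sigma$ and $\bar\sigma$ does not depend on $k$.

**Assumption 2.** There is an integer $\bar g$ with $|\mathcal G|\le\bar g$ for all $k$. Thus $\mathcal G\subseteq\{1,\dots,\bar g\}$.

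We realize all problem sizes on one array $(Z_{i,l})_{i,l\ge1}$ of independent standard normal variables. The average of the first $n$ observations of alternative $i$ is
$$
\bar X_i(n)=\mu_i+\sigma_i\bar Z_i(n),\qquad \bar Z_i(n)=\frac1n\sum_{l=1}^nZ_{i,l}.
$$

An algorithm ends with sample sizes $n_1,\dots,n_k$ and selects a set $\mathcal S$ of $m$ alternatives. Its probability of good screening is $\mathrm{PGS}_m=\Pr\{\mathcal S\subseteq\mathcal G\}$. Its probability of good screening and ranking is
$$
\mathrm{PGSR}_m=\Pr\bigl\{\mathcal S\subseteq\mathcal G,\text{ and }\bar X_i(n_i)>\bar X_j(n_j)\text{ for all }i,j\in\mathcal S\text{ with }\mu_i-\mu_j\ge\delta\bigr\}.
$$
Since $\mathrm{PGS}_m\ge\mathrm{PGSR}_m$, we only need to bound the latter.

### 2.2. Sample Optimality and Consistency

**Definition 1.** An algorithm is *sample optimal* for either criterion if, with some budget of the form $B=ck$, the criterion has a positive lower limit as $k\to\infty$. It is *consistent* if this lower limit can be brought arbitrarily close to one by the choice of $c$.

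## 3. Algorithm and Performance Analysis

### 3.1. Top-$m$ Greedy Selection

Given an integer $n_0\ge1$ and a budget $B=(n_0+n_g)k$, EFG-$m$ runs as follows, with ties broken arbitrarily.

1. Take $n_0$ observations of every alternative.
2. In each of $T=\lceil n_gk/m\rceil$ rounds, take one observation of each of the $m$ alternatives with the largest sample means.
3. Return the set $\mathcal S$ of the $m$ alternatives with the largest final sample means.

The rounding is immaterial, because we use only $T/k\to n_g/m$. The next lemma holds for arbitrary sequences of observations.

**Lemma 1.** *Let $y$ be the largest final sample mean outside $\mathcal S$. Then $\bar X_i(n)\ge y$ for every alternative $i$ and every $n$ with $n_0\le n<n_i$.*

*Proof.* Let $y(t)$ be the $(m+1)$st largest sample mean after $t$ rounds. The $k-m$ alternatives left out of round $t+1$ have sample means at most $y(t)$, and these do not move, so $y(t+1)\le y(t)$. If $n_0\le n<n_i$, then alternative $i$ was chosen for some round $t+1\le T$ while it had $n$ observations. Hence $\bar X_i(n)\ge y(t)\ge y(T)=y$. ∎

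### 3.2. Counting the Observations

Call $n\ge n_0$ a *record low* of alternative $j$ if $\bar Z_j(n)\le\bar Z_j(l)$ for all $n_0\le l\le n$. Define
$$
L=\sup\Bigl\{n\ge n_0:\ \text{for some } j\le\bar g,\ \ n\text{ is a record low of }j\ \text{ or }\ |\bar Z_j(n)|\ge\frac{\delta}{2\bar\sigma}\Bigr\}.
$$
This random variable does not depend on $k$.

**Lemma 2.** *Almost surely, $L<\infty$ and each $\inf_{n\ge n_0}\bar Z_j(n)$ is attained.*

*Proof.* Each $\sqrt n\,\bar Z_j(n)$ is standard normal, so the tail event $\{\liminf_n\sqrt n\,\bar Z_j(n)\le-1\}$ has probability at least $\Pr\{Z_{1,1}\le-1\}>0$. By the zero–one law it has probability one. Thus $\bar Z_j(l)<0$ for some $l\ge n_0$. The strong law gives $\bar Z_j(n)\to0$, so for all large $n$ we have $\bar Z_j(n)>\bar Z_j(l)$ and $|\bar Z_j(n)|<\delta/(2\bar\sigma)$. Both claims follow. ∎

Let $\bar X^*_{(m)}$ be the $m$th largest of the minima $\min_{n\ge n_0}\bar X_j(n)$, $j\in\mathcal G$. For $z>0$, put
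$$
N_i(z)=\inf\{n\ge n_0:\bar Z_i(n)\le z\},\qquad C(z;n_0)=\mathrm E[N_1(z)].
$$

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Let $d\in(0,\delta)$, $z=(\delta-d)/\bar\sigma$, and $R_k=\sum_{i=1}^k(N_i(z)-n_0)$. Then*
$$
\mathrm{PGSR}_m\ \ge\ \Pr\{\bar X^*_{(m)}\ge\mu_m-d\}-\Pr\{R_k+(\bar g+1)L\ge T\}. \tag{3.1}
$$

*Proof.* Suppose that $\bar X^*_{(m)}\ge\mu_m-d$ and $R_k+(\bar g+1)L<T$. We show that the screening and the ranking are both good.

*Inferior alternatives.* At all times, at least $m$ sample means are at least $\mu_m-d$. An alternative is therefore chosen only when its own sample mean is at least $\mu_m-d$. For $i\notin\mathcal G$ with $n$ observations, this requires $\sigma_i\bar Z_i(n)>\delta-d$, and hence $\bar Z_i(n)>z$. So $n_i\le N_i(z)$.

*Rejected good alternatives.* If $j\in\mathcal G\setminus\mathcal S$, then $\bar X_j(n_j)\le y$. By Lemma 1, $n_j$ is a record low of $j$. So $n_j\le L$.

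*Selected good alternatives.* These receive the rest of the $mT$ greedy observations:
$$
\sum_{j\in\mathcal S\cap\mathcal G}(n_j-n_0)\ \ge\ mT-R_k-\bar gL\ >\ (m-1)T+L. \tag{3.2}
$$
The sum has at most $m$ terms, each at most $T$. It must therefore have exactly $m$ terms, each exceeding $L$. The first fact says that $\mathcal S\subseteq\mathcal G$. The second gives $|\bar X_j(n_j)-\mu_j|<\delta/2$ for all $j\in\mathcal S$, so any two selected alternatives whose means differ by at least $\delta$ are ranked correctly. ∎

## 4. Properties of the EFG-$m$ Algorithm

It remains to let $k\to\infty$ in (3.1). We use the following standard facts, proved in EC.1.

**Lemma 3.** *For $z>0$:*

*(a) $\Pr\{\bar Z_1(n)\le-z\text{ for some }n\ge n_0\}\le e^{-n_0z^2/2}$.*

*(b) $C(z;n_0)-n_0<(1+2/z^2)\,e^{-n_0z^2/2}$.*

*(c) $C(z;n_0)$ is continuous and strictly decreasing in $z$, and tends to infinity as $z\downarrow0$.*

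### 4.1. Sample Optimality

**Corollary 1.** *Under Assumptions 1 and 2, if $d\in(0,\delta)$ and $n_g>m[C((\delta-d)/\bar\sigma;n_0)-n_0]$, then*
$$
\liminf_{k\to\infty}\mathrm{PGSR}_m\ \ge\ \liminf_{k\to\infty}\Pr\{\bar X^*_{(m)}\ge\mu_m-d\}\ \ge\ \bigl(1-e^{-n_0d^2/(2\bar\sigma^2)}\bigr)^m>0. \tag{4.1}
$$

*Proof.* The $N_i(z)$ are i.i.d., so $R_k/k\to C(z;n_0)-n_0<n_g/m=\lim T/k$ almost surely. Since $L<\infty$, the last term of (3.1) tends to zero. This proves the first inequality. For the second, $\bar X^*_{(m)}\ge\mu_m-d$ holds whenever $\bar Z_j(n)>-d/\bar\sigma$ for all $j\le m$ and $n\ge n_0$. Apply Lemma 3(a) and independence. ∎

We now obtain the main theorem together with its ranking version. The original statement and proof treat $\Pr\{\bar X^*_{(m)}\ge\mu_m-d\}$ as a number independent of $k$. We make that convention explicit where it is used.

**Theorem 1 (Li et al. 2024, Theorems 1 and 3).** *Under Assumptions 1 and 2, let $B=(n_0+n_g)k$ with $n_g>m[C(\delta/\bar\sigma;n_0)-n_0]$. Then there is a unique $\delta_0\in(0,\delta)$ with*
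$$
m\Bigl[C\Bigl(\frac{\delta-\delta_0}{\bar\sigma};n_0\Bigr)-n_0\Bigr]=n_g,
$$
*and (4.1) holds for every $d\in(0,\delta_0)$. In particular, EFG-$m$ is sample optimal for both criteria. When the law of $\bar X^*_{(m)}-\mu_m$ is the same for all large $k$,*
$$
\liminf_{k\to\infty}\mathrm{PGS}_m\ \ge\ \liminf_{k\to\infty}\mathrm{PGSR}_m\ \ge\ \Pr\{\bar X^*_{(m)}\ge\mu_m-\delta_0\}\ >\ 0. \tag{4.2}
$$

*Proof.* By Lemma 3(c), $\delta_0$ exists and is unique, and every $d\in(0,\delta_0)$ satisfies the hypothesis of Corollary 1. When the law is fixed, letting $d\uparrow\delta_0$ in (4.1) gives the positive lower bound $\Pr\{\bar X^*_{(m)}>\mu_m-\delta_0\}$. By Lemma 2, $\bar X^*_{(m)}$ is almost surely one of the countably many normal variables $\bar X_j(n)$. It therefore equals $\mu_m-\delta_0$ with probability zero, and (4.2) follows. ∎

**Remark 1.** The law in question is fixed whenever the good alternatives are fixed, however the inferior ones vary. EC.2 extends (4.2) to varying good alternatives whose variances stay bounded away from zero. It also shows that some such convention is necessary at $d=\delta_0$.

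### 4.2. Consistency

Taking $d=\delta/2$ recovers Theorem 2 of Li et al. (2024), with the same budget and half the error bound.

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha\in(0,1)$ and $B=(n_0+n_g)k$, where*
$$
n_0\ge\frac{8\bar\sigma^2}{\delta^2}\log\frac{2m}{\alpha},\qquad n_g\ge\frac\alpha2+\frac{4\alpha\bar\sigma^2}{\delta^2}.
$$
*Then $\liminf_{k\to\infty}\mathrm{PGSR}_m\ge1-\alpha/2$. Hence EFG-$m$ is consistent for both criteria.*

*Proof.* With $z=\delta/(2\bar\sigma)$ we have $e^{-n_0z^2/2}\le\alpha/(2m)$. By Lemma 3(b),
$$
m[C(z;n_0)-n_0]<\frac\alpha2\Bigl(1+\frac{8\bar\sigma^2}{\delta^2}\Bigr)\le n_g.
$$
Corollary 1 with $d=\delta/2$ gives the lower bound $(1-\alpha/(2m))^m\ge1-\alpha/2$. ∎

## 5. Concluding Remarks

The guarantees for EFG-$m$ follow from one monotone order statistic and the count (3.2). The count also explains why ranking needs no extra budget: the surplus that forces all $m$ selected alternatives to be good forces each of them to be heavily sampled.

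Section 3 uses normality only to bound the probability of the tail event in Lemma 2, and the central limit theorem gives the same bound. Proposition 1 and Lemma 2 thus hold for any i.i.d. array $(Z_{i,l})$ with mean zero and variance one. Assumption 2 enters only through the term $(\bar g+1)L$ in (3.1). How fast the number of good alternatives may grow is a question we leave open.

## E-Companion

### EC.1. Proof of Lemma 3

We drop the index of the alternative.

(a) The process $M_n=\exp(-zn\bar Z(n)-nz^2/2)$ is a nonnegative martingale with mean one. For any such martingale, Ville's inequality states that $\Pr\{\sup_nM_n\ge a\}\le1/a$ for $a>0$. If $n\ge n_0$ and $\bar Z(n)\le-z$, then $M_n\ge e^{n_0z^2/2}$, and the claim follows.

(b) Summing the tail probabilities of $N(z)$ gives
$$
C(z;n_0)-n_0=\sum_{n\ge n_0}\Pr\Bigl\{\min_{n_0\le l\le n}\bar Z(l)>z\Bigr\}.
$$
The term with index $n$ is at most $\Pr\{\bar Z(n)>z\}\le e^{-nz^2/2}$. Sum the geometric series and use $(1-e^{-x})^{-1}<1+1/x$ with $x=z^2/2$.

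(c) Each term of this series is continuous and nonincreasing in $z$, and the first is strictly decreasing. The series converges locally uniformly on $(0,\infty)$ by the bound in (b). Hence $C$ is continuous and strictly decreasing.

For the limit, let $W_n=n(z-\bar Z(n))$, a random walk with drift $z$. We have $W_{N(z)}\ge0$, and $N(z)=n_0$ when $W_{n_0}\ge0$. Thus $W_{N(z)}\ge W_{n_0}^+$. Since $N(z)$ is a stopping time with finite mean, Wald's identity gives
$$
z\,C(z;n_0)=\mathrm E[W_{N(z)}]\ge\mathrm E\bigl[(-n_0\bar Z(n_0))^+\bigr]=\sqrt{n_0/(2\pi)}.
$$
So $C(z;n_0)\to\infty$ as $z\downarrow0$. ∎

### EC.2. Good Alternatives That Vary with $k$

This section justifies Remark 1. The proofs above do not depend on it.

*Variances bounded below.* Suppose that $\sigma_j\ge\underline\sigma>0$ for all $j\in\mathcal G$ and all $k$. Let $F$ be the distribution function of $\min_{n\ge n_0}\bar Z_1(n)$. This minimum has no atoms, by the argument in Theorem 1, so $F$ is uniformly continuous. For $d<\delta_0$,
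$$
\Pr\{\mu_m-\delta_0\le\bar X^*_{(m)}<\mu_m-d\}\le\bar g\,\sup_x\Bigl[F\Bigl(x+\frac{\delta_0-d}{\underline\sigma}\Bigr)-F(x)\Bigr].
$$
The right side does not depend on $k$ and vanishes as $d\uparrow\delta_0$. Hence (4.1) yields
$$
\liminf_{k\to\infty}\mathrm{PGSR}_m\ge\liminf_{k\to\infty}\Pr\{\bar X^*_{(m)}\ge\mu_m-\delta_0\}.
$$

*Vanishing variances.* With no restriction, this inequality can fail, even for $\mathrm{PGS}_m$. Take $\bar\sigma=1$ and $z_0=\delta-\delta_0$. Choose $\eta=\eta_k\downarrow0$ so fast that $k[C(z_0;n_0)-C(z_0+3\eta;n_0)]\to0$. Let
$$
\mu_1=\dots=\mu_{m-1}=k,\qquad \mu_m=0,\qquad \mu_{m+1}=-\delta_0+\eta,\qquad \mu_i=-\delta-\eta\quad(i>m+1),
$$
with $\sigma_{m+1}=\eta^2$ and all other $\sigma_i=1$.

By Lemma 3(a), symmetry, and a union bound, the following hold with probability tending to one: the first $m-1$ alternatives always lead, and $\bar X_{m+1}(n)\in(-\delta_0,-\delta_0+2\eta)$ for all $n\ge n_0$. In particular, $\Pr\{\bar X^*_{(m)}\ge\mu_m-\delta_0\}\to1$.

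Suppose in addition that $\bar X_m(n_0)<-\delta_0$. Then the last place in the top $m$ goes to an inferior alternative for as long as one of them has a sample mean above $-\delta_0+2\eta$. The output therefore contains an inferior alternative if
$$
\sum_{i=m+2}^k\bigl(N_i(z_0+3\eta)-n_0\bigr)>T.
$$
By the choice of $\eta$ and Markov's inequality, this sum equals the same sum at $z_0$ with probability tending to one. The terms of the latter are i.i.d. with mean $n_g/m$ and finite positive variance. By the central limit theorem, the displayed event has probability tending to $1/2$. It is independent of alternative $m$, so
$$
\limsup_{k\to\infty}\mathrm{PGS}_m\le1-\tfrac12\Pr\{\bar Z_1(n_0)<-\delta_0\}<1.
$$
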